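\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pu}{\overline{P}}
\newcommand{\Pl}{\underline{P}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Necessary and Sufficient Kernel Conditions for the Ergodicity of
Adaptive MCMC under a Probability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive Markov Chain Monte Carlo (MCMC) algorithm whose samples and
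parameters are bounded in probability, and whose parameter increments vanish, is
known to be ergodic when its kernels are ergodic and have continuous densities
and discrete singular parts. This paper replaces these regularity assumptions by
a Doeblin condition and a condition on the bias of a single adaptive step.
Neither asks for a density or for continuity in the state. On compact spaces,
and for weakly continuous kernels on any Polish space, the two conditions are
necessary and sufficient for the uniform version of the theorem. The result
applies when successive kernels are not close in total variation: a Metropolis
algorithm that adapts the radius of a spherical proposal is ergodic in every
dimension $d\geq2$. In contrast, arbitrarily small adaptations of the axes of a
Gibbs sampler can destroy ergodicity, even for a Gaussian target.
\end{abstract}

\section{Introduction}

An adaptive MCMC algorithm approximates a distribution $\pi$ by drawing $X_{t+1}$
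from a kernel $P_{\theta_t}(X_t,\cdot)$ whose parameter $\theta_t$ is learnt from
the past. As $\theta_t$ and $X_t$ are dependent, such a step need not preserve
$\pi$. Further conditions are required for the algorithm to be ergodic, that is,
for the law of $X_t$ to converge to $\pi$ in total variation.

The best known ones are those of \cite{rr07}:
\begin{itemize}
\item[(A1)] Containment: for each $\epsilon>0$, the first $n$ such that
$\|P^n_{\theta_t}(X_t,\cdot)-\pi\|<\epsilon$ is bounded in probability over $t$.
\item[(A2)] Diminishing Adaptation:
$\sup_x\|P_{\theta_{t+1}}(x,\cdot)-P_{\theta_t}(x,\cdot)\|\to0$ in probability.
\end{itemize}
Containment has been derived from drift conditions \citep{brr11} and relaxed
\citep{fmp11}, and Diminishing Adaptation has been obtained through rare updates
\citep{clr18} or replaced by an averaged version \citep{lv24}. These works
compare successive kernels in total variation or in a stronger norm. \cite{br24}
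compare them in Wasserstein distance and obtain weak convergence.

Another line of work, starting with Corollary~3 of \cite{rr07}, deduces (A1) from
compactness and continuity. \cite{craiu15} and \cite{ry18} treat kernels with
bounded jumps that are adapted only on a compact set, with continuous and
``combocontinuous'' densities respectively. The closest result to ours is
Theorem~1 of \cite{chotard26}, which needs no compactness and assumes instead:
\begin{itemize}
\item[(B1)] The sequence $(X_t,\theta_t)_t$ is bounded in probability, i.e.\ its
laws are tight.
\item[(B2)] $d_\Theta(\theta_{t+1},\theta_t)\to0$ in probability.
\item[(B3)] $\|P^t_\theta(x,\cdot)-\pi\|\to0$ for every $x$ and $\theta$.
\end{itemize}
That theorem also requires the absolutely continuous part of every $P^t_\theta$
to have a jointly continuous density, and the singular part of $P_\theta$ to
consist of atoms whose locations do not depend on $\theta$. This leaves out Gibbs
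and Metropolis-within-Gibbs samplers, and Metropolis algorithms with general
discontinuous targets.

This paper determines what must be asked of the kernels. The central quantity is
the bias of one adaptive step started in equilibrium,
\begin{equation}\label{eq:omega}
\omega(\theta,r):=\sup_{s}\Big\|\int\pi(dx)P_{s(x)}(x,\cdot)-\pi\Big\|\enspace,
\end{equation}
where $s$ ranges over the Borel maps from the state space to the ball of radius
$r$ around $\theta$.

First, theorem~\ref{th:erg} shows that (B1)--(B3) imply ergodicity as soon as
$\omega(\theta,r)\to0$ when $r\to0$ and compact sets satisfy a Doeblin condition.
This contains the theorem of \cite{chotard26}. It needs (B3) only for
$\pi$-almost every $x$, and it also gives a law of large numbers and uniformity
over families of algorithms. Its proof uses neither (A1) nor (A2).

Second, theorem~\ref{th:nec} shows that the two conditions cannot be weakened,
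when the state space is compact or the kernels are weakly continuous. Together
they are equivalent to the uniform statement. Given the Doeblin condition, the
condition on $\omega$ is equivalent to the ergodicity of each algorithm
satisfying (B1) and (B2).

Third, the conditions can be checked well outside the earlier setting. For a
target of full support, they hold whenever $P_\theta(x,\cdot)$ is weakly
continuous in $(x,\theta)$ and, for each fixed $x$, continuous in $\theta$ in
total variation. When the latter continuity fails, the condition on $\omega$ is a
maximal inequality. It holds for spherical proposals by the spherical maximal
theorem, and it fails for directional Gibbs samplers because Nikodym sets exist.

As in \cite{chotard26}, (B1) and (B2) are hypotheses: the stability of particular
adaptation rules is not studied here. The part of (B1) that concerns $(X_t)_t$ is
necessary for ergodicity.

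Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the
conditions, proves the intermediate results and ends with the two theorems.
Section~\ref{sec:appli} treats four kinds of samplers. Measurability questions
are settled in the appendix.

\section{Setting and Notations}\label{sec:setting}

\subsection{Notations}

For probability measures, $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$ and
$\mu(f):=\int f\,d\mu$. The law of $X$ is $\law(X)$. On $\R^d$, $|A|$ is the
Lebesgue measure of $A$ and $\|f\|_p$ is the $L^p$ norm. The open ball of the
parameter space with centre $\theta$ and radius $r$ is $B(\theta,r)$. We write
$\Us$ for the class of upper semianalytic functions from the state space to
$[0,1]$. It contains the Borel functions with values in $[0,1]$, and it is used
only because it is stable under the suprema taken below (lemma~\ref{lem:meas}).

\subsection{Setting}

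The state space $\X$ and the parameter space $\Theta$ are Polish, which includes
all locally compact separable metric spaces, and $d_\Theta$ is a metric
compatible with the topology of $\Theta$. The map
$(x,\theta)\mapsto P_\theta(x,A)$ is Borel for each Borel set $A$. For a Borel
map $s:\X\to\Theta$, we write $P_s(x,\cdot):=P_{s(x)}(x,\cdot)$.

A \emph{run} of length $T\leq\infty$ is a process $(X_t,\theta_t)$, indexed by
the integers $0\leq t\leq T$ and adapted to a complete filtration $(\F_t)$, such
that
\[
\Pr(X_{t+1}\in A\mid\F_t)=P_{\theta_t}(X_t,A)\enspace.
\]
Any auxiliary variables of the adaptation are carried by the filtration. An
adaptive algorithm with a given initial condition is an infinite run, called
\emph{ergodic} if $\|\law(X_t)-\pi\|\to0$.

A \emph{family} of runs, all using the same kernels, satisfies (B1) if the laws
of $(X_t,\theta_t)$, over all runs and all times, are tight. It satisfies (B2)
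if, for every $\eta>0$, the supremum of
$\Pr(d_\Theta(\theta_{t+1},\theta_t)>\eta)$ over the runs longer than $t$ tends
to $0$ as $t\to\infty$. It \emph{converges uniformly} if the supremum of
$\|\law(X_t)-\pi\|$ over the runs of length at least $t$ tends to $0$. For a
single infinite run these are the previous notions.

\section{Main Results}\label{sec:main}

\subsection{Conditions}

For $\theta\in\Theta$ and $r>0$, define the upper and lower envelopes
\[
\Pu_{\theta,r}f(x):=\sup_{\theta'\in B(\theta,r)}P_{\theta'}f(x)\enspace,\qquad
\Pl_{\theta,r}f(x):=\inf_{\theta'\in B(\theta,r)}P_{\theta'}f(x)\enspace.
\]
These are the usual dynamic programming operators \citep{bs78} for a controller
who chooses the parameter in $B(\theta,r)$. They are monotone and positively
homogeneous, and their iterates satisfy
$\Pl^k_{\theta,r}\ind_{A^c}=1-\Pu^k_{\theta,r}\ind_A$.

A Borel set $K$ is a \emph{Doeblin set at $\theta$} if there are $r>0$,
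$c\in(0,1)$ and an integer $m\geq1$ such that, for all Borel sets $A$,
\begin{equation}\label{eq:doeblin}
\pi(A)\leq c\quad\Longrightarrow\quad
\min_{1\leq k\leq m}\Pu^k_{\theta,r}\ind_A(x)\leq1-c\quad\text{for all }x\in K\enspace.
\end{equation}
In words, small changes of the parameter cannot force a chain started in $K$ into
a set of small measure. Property \eqref{eq:doeblin} is preserved when $r$ or $c$
decreases or $m$ increases. Hence Borel subsets and finite unions of Doeblin sets
are Doeblin sets. Our conditions are that, at every $\theta\in\Theta$:
\begin{itemize}
\item[(B3$'$)] $\pi P_\theta=\pi$, and $\|P_\theta^t(x,\cdot)-\pi\|\to0$ for
$\pi$-almost every $x$.
\item[(D1)] Every compact subset of $\X$ is a Doeblin set at $\theta$.
\item[(D2)] $\omega(\theta,r)\to0$ as $r\to0$, with $\omega$ defined in
\eqref{eq:omega}.
\end{itemize}
Condition (B3$'$) follows from (B3). It holds for every $\pi$-invariant,
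$\pi$-irreducible and aperiodic kernel \citep[Theorem~1]{tierney94}. For (D1) it
is enough that every point has a Doeblin neighbourhood.

The converse results need one of the following two conditions.
\begin{itemize}
\item[(E1)] For every compact $K\subset\X$, the laws of $X_t$, over all times and
all runs started in $K$, are tight. This is automatic if $\X$ is compact.
\item[(E2)] The map $(x,\theta)\mapsto P_\theta(x,\cdot)$ is weakly continuous.
\end{itemize}

Finally we recall, for comparison only, the assumptions of \cite{chotard26}.
There $\pi$ has a density $g$ with respect to a measure $\lambda$, and the
kernels are decomposed with respect to $\lambda$.
\begin{itemize}
\item[(C1)] For each $t\geq1$, the absolutely continuous part of
$P^t_\theta(x,\cdot)$ has a density $\tilde p^t_\theta(x,y)$ continuous in
$(x,\theta,y)$, and a total mass continuous in $(x,\theta)$.
\item[(C2)] The singular part of $P_\theta(x,\cdot)$ is a countable sum
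$\sum_ib_i(x,\theta)\delta_{s_i(x)}$, with continuous $b_i$ and $s_i$.
\end{itemize}
The alternative assumptions (C3)--(C5) of that paper imply these two, by its
Lemma~3.

\subsection{Envelope Results}

When $\theta$ and $r$ are fixed, we abbreviate $P_\theta$, $\Pu_{\theta,r}$,
$\Pl_{\theta,r}$ and $B(\theta,r)$ to $P$, $\Pu$, $\Pl$ and $B$. The first lemma
says that $\Pu$ dominates any adaptation that stays in $B$.

\begin{lemma}\label{lem:compare}
For every run, $f\in\Us$ and $t,k\geq0$ with $t+k\leq T$,
\[
\E\big(f(X_{t+k})\ind\{\theta_t,\dots,\theta_{t+k-1}\in B\}\mid\F_t\big)
\leq\Pu^kf(X_t)\enspace.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For $k\geq1$ the indicator is
$\F_{t+k-1}$-measurable. Where it equals one,
$\E(f(X_{t+k})\mid\F_{t+k-1})=P_{\theta_{t+k-1}}f(X_{t+k-1})\leq\Pu f(X_{t+k-1})$.
Conclude by induction, since $\Pu f\in\Us$.
\end{proof}

The second lemma shows that the one-step bias controls any number of adaptive
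steps, on average under $\pi$. Let
\[
w_{\theta,r}(x):=\sup_{\theta'\in B(\theta,r)}
\|P_{\theta'}(x,\cdot)-P_\theta(x,\cdot)\|\enspace.
\]

\begin{lemma}\label{lem:bias}
Suppose that $\pi P=\pi$. For all $f\in\Us$ and $n\geq1$,
\begin{equation}\label{eq:bias}
0\leq\Pu^nf-P^nf\leq\sum_{k=0}^{n-1}P^kw_{\theta,r}\enspace,\qquad
\pi(\Pu^nf-P^nf)\leq n\,\omega(\theta,r)\enspace.
\end{equation}
Moreover $\omega(\theta,r)\leq\pi(w_{\theta,r})$. In particular (D2) holds at
$\theta$ if $w_{\theta,r}\to0$ $\pi$-almost everywhere as $r\to0$.
\end{lemma}

\begin{proof}
Take $h\in\Us$. Clearly $0\leq\Pu h-Ph\leq w_{\theta,r}$. For $\epsilon>0$,
lemma~\ref{lem:meas} gives a Borel map $s:\X\to B$ with
\[
\pi(\Pu h)\leq(\pi P_s)(h)+\epsilon\leq\pi(h)+\omega(\theta,r)+\epsilon\enspace.
\]
Hence $\pi(\Pu h-Ph)\leq\omega(\theta,r)$. Both parts of \eqref{eq:bias} now
follow from the invariance of $\pi$ and the telescoping identity
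\[
\Pu^nf-P^nf=\sum_{k=0}^{n-1}P^k\big(\Pu h_k-Ph_k\big)\enspace,\qquad
h_k:=\Pu^{n-1-k}f\in\Us\enspace.
\]
Finally $\|\pi P_s-\pi\|=\|\pi P_s-\pi P\|\leq\pi(w_{\theta,r})$ for every Borel
$s:\X\to B$.
\end{proof}

\subsection{Continuity Results}

This subsection gives two sets of continuity assumptions that imply (D1) and
(D2). The first is the one of \cite{chotard26}.

\begin{proposition}\label{prop:source}
Conditions (B3), (C1) and (C2) imply (E2), (D1) and (D2).
\end{proposition}

\begin{proof}
By Scheff\'e's lemma, the maps
$(x,\theta)\mapsto\tilde p^1_\theta(x,\cdot)\in L^1(\lambda)$ and
$(x,\theta)\mapsto(b_i(x,\theta))_i\in\ell^1$ are continuous. As the $s_i$ are
continuous, (E2) follows. As they do not depend on $\theta$, $w_{\theta,r}\to0$
uniformly on compact sets when $r\to0$. This gives (D2).

Fix $x$ and $\theta$, and choose $n\geq1$ with $\|P^n(x,\cdot)-\pi\|<1/4$. This
inequality persists near $x$, because
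$\|P^n(y,\cdot)-\pi\|=1-\int\min(\tilde p^n_\theta(y,\cdot),g)\,d\lambda$ is
continuous in $y$. If $x_i\to x$ and $r_i\to0$, then for each $k$ the sequence
$(P^k(x_i,\cdot))_i$ converges weakly, so it is tight and
$P^kw_{\theta,r_i}(x_i)\to0$. By \eqref{eq:bias}, there are therefore $r>0$ and a
neighbourhood of $x$ on which $\Pu^n_{\theta,r}\ind_A\leq\pi(A)+1/2$ for all $A$.
This neighbourhood is a Doeblin set with $c=1/4$.
\end{proof}

The second set involves no density and no restriction on singular parts. The
Baire category argument adapts to the envelopes the classical proof that compact
sets are petite for a single Feller kernel \citep[Proposition~6.2.8]{mt09}.

\begin{proposition}\label{prop:baire}
Assume (B3) and (E2), and fix $\theta$. Suppose there is a Borel set $\X_0$ such
that $\X_0\cap\supp\pi$ is not meagre in $\X$ and, for every $x\in\X_0$,
\[
P_\theta(x,\X_0)=1\qquad\text{and}\qquad\lim_{r\to0}w_{\theta,r}(x)=0\enspace.
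\]
Then (D1) and (D2) hold at $\theta$.
\end{proposition}

\begin{proof}
The set $\X_0$ is non-empty and absorbing, so $\pi(\X_0)=1$ by (B3). Thus (D2)
follows from lemma~\ref{lem:bias}.

For $n,j\geq1$, let $F_{n,j}$ be the set of $x$ such that
$\Pu^n_{\theta,1/j}\ind_O(x)\leq1/2$ for every open set $O$ with $\pi(O)\leq1/4$.
By (E2) each $P_{\theta'}$ preserves bounded lower semicontinuous functions, and
so does the supremum $\Pu_{\theta,1/j}$. Hence $F_{n,j}$ is closed. By
\eqref{eq:bias},
\[
\Pu^n_{\theta,1/j}\ind_O(x)\leq\pi(O)+\|P^n(x,\cdot)-\pi\|
+\sum_{k<n}P^kw_{\theta,1/j}(x)\enspace.
\]
For $x\in\X_0$ and fixed $n$, the last sum tends to $0$ as $j\to\infty$ by
dominated convergence. So the sets $F_{n,j}$ cover $\X_0$, and one of the closed
sets $F_{n,j}\cap\supp\pi$ contains a non-empty open set $U$. Fix these $n$, $j$
and $U$, and note that $\pi(U)>0$.

We claim that if $P^k(x,U)>0$, then $\Pl^k_{\theta,r}\ind_U\geq c$ on an open
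neighbourhood $V$ of $x$, for some $r,c>0$. For $k=0$ take $V=U$. Assume the
claim for $k$, and let $P^{k+1}(x,U)>0$. The set $\{y:P^k(y,U)>0\}$ has positive
measure under $P(x,\cdot)$, and is covered by countably many of the
neighbourhoods given by the claim. One of them, $V'$, with constants $r'$ and
$c'$, satisfies $P(x,V')>0$. By (E2), $P_{\theta'}(x',V')\geq c''>0$ for all
$(x',\theta')$ near $(x,\theta)$. For small $r\leq r'$ we get
$\Pl^{k+1}_{\theta,r}\ind_U\geq c'\Pl_{\theta,r}\ind_{V'}\geq c'c''$ near $x$,
which proves the claim.

By (B3), the claim applies to every $x$ for some $k$, and we may take $r\leq1/j$.
A Borel set $A$ with $\pi(A)\leq1/8$ lies in an open set of measure at most
$1/4$, so $\Pl^n_{\theta,r}\ind_{A^c}\geq\ind_U/2$. Therefore
$\Pl^{k+n}_{\theta,r}\ind_{A^c}\geq c/2$ on $V$, and $V$ is a Doeblin
neighbourhood of $x$.
\end{proof}

\subsection{Local Ergodicity}

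Lemma~\ref{lem:bias} controls $\Pu^nf$ only outside a set of small $\pi$-measure,
and the adaptive chain could be concentrated on that set. The next proposition
uses the Doeblin property to show that the chain leaves these exceptional sets at
some random time, and applies lemma~\ref{lem:compare} from that time on.

\begin{proposition}\label{prop:local}
Suppose that (B3$'$) and (D2) hold at $\theta$. Let $K$ be a Doeblin set at
$\theta$ and $\epsilon\in(0,1)$. There is $N_0$ such that, for each $N\geq N_0$,
there is $r>0$ with the following property. For every run, every $t$ with
$t+2N\leq T$ and every Borel $f:\X\to[0,1]$,
\begin{equation}\label{eq:local}
\big|\E(f(X_{t+2N})\mid\F_t)-\pi(f)\big|\leq2\epsilon
+\frac1N\sum_{j=0}^{N-1}\Pr(X_{t+j}\notin K\mid\F_t)+\Pr(H^c\mid\F_t)\enspace,
\end{equation}
where $H:=\{\theta_t,\dots,\theta_{t+2N-1}\in B(\theta,r)\}$.
\end{proposition}

\begin{proof}
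Let $r_0$, $c$ and $m$ be constants for which \eqref{eq:doeblin} holds, and put
$\eta:=c\epsilon/(2m)$. By (B3$'$), choose $N_0\geq m/(c\epsilon)$ such that
$\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)\leq\eta$ for all $n>N_0-m$. Given $N\geq N_0$,
use (D2) to choose $r\leq r_0$ with $2N\omega(\theta,r)\leq\eta$. To lighten the
notation, take $t=0$, and read all probabilities and expectations as conditional
on $\F_0$.

For $0\leq j<N+m$, let $u_j:=\Pu^{2N-j}f$. Since $2N-j>N_0-m$,
lemma~\ref{lem:bias} gives $\pi((u_j-\pi(f))^+)\leq2\eta$. By Markov's inequality
there is a Borel set $A_j$ such that
\[
\pi(A_j)\leq c/m\enspace,\qquad u_j\leq\pi(f)+\epsilon\ \text{ outside }A_j\enspace.
\]
Let $\tau$ be the first $j<N+m$ such that $X_j\notin A_j$ or $\theta_j\notin B$,
with $\tau=\infty$ if there is none. It is a stopping time.

We first bound $\Pr(\tau\geq N)$. Fix $j<N$ and let
$A:=A_{j+1}\cup\dots\cup A_{j+m}$, so that $\pi(A)\leq c$. On $\{\tau>j+m\}$ we
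have $X_{j+k}\in A$ and $\theta_j,\dots,\theta_{j+k-1}\in B$ for every
$k\in\{1,\dots,m\}$. By lemma~\ref{lem:compare} and \eqref{eq:doeblin},
\[
\Pr(\tau>j+m\mid\F_j)\leq\min_{1\leq k\leq m}\Pu^k\ind_A(X_j)\leq1-c
\qquad\text{on }\{X_j\in K\}\enspace.
\]
Hence $c\Pr(\tau>j,X_j\in K)\leq\Pr(j<\tau\leq j+m)$. The right-hand sides sum
over $j$ to at most $m$, so
\begin{equation}\label{eq:tau}
\Pr(\tau\geq N)\leq\frac1N\sum_{j<N}\Pr(\tau>j)
\leq\frac m{cN}+\frac1N\sum_{j<N}\Pr(X_j\notin K)\enspace.
\end{equation}

For $j<N$, the event $H\cap\{\tau=j\}$ implies $X_j\notin A_j$ and
$\theta_j,\dots,\theta_{2N-1}\in B$. Lemma~\ref{lem:compare} therefore gives
\[
\E\big(f(X_{2N})\ind_H\ind\{\tau=j\}\big)
\leq\E\big(u_j(X_j)\ind\{\tau=j,X_j\notin A_j\}\big)
\leq(\pi(f)+\epsilon)\Pr(\tau=j)\enspace.
\]
Summing over $j<N$ yields
$\E(f(X_{2N}))\leq\pi(f)+\epsilon+\Pr(\tau\geq N)+\Pr(H^c)$. With \eqref{eq:tau}
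and $m/(cN)\leq\epsilon$, this is one half of \eqref{eq:local}. The other half
follows by replacing $f$ with $1-f$.
\end{proof}

\subsection{Ergodicity of an Adaptive MCMC}

For a run and $s\leq t$, let
\[
\beta(s,t):=\sup_f\E\big|\E(f(X_t)\mid\F_s)-\pi(f)\big|\enspace,
\]
the supremum being over Borel $f:\X\to[0,1]$. By Jensen's inequality,
$\beta(s,t)$ is non-decreasing in $s$, and $\|\law(X_t)-\pi\|\leq\beta(0,t)$.

\begin{theorem}\label{th:erg}
Assume (B3$'$), (D1) and (D2). In every family of runs satisfying (B1) and (B2),
$\beta(s,t)\to0$ as $t-s\to\infty$, uniformly over the family. In particular the
family converges uniformly. Every infinite run satisfying (B1) and (B2) is
ergodic, and $n^{-1}\sum_{t<n}f(X_t)\to\pi(f)$ in $L^2$ for every bounded Borel
function $f$.

The same holds if (B1) and (D1) are replaced by the following: the laws of the
parameters are tight, and for each $\epsilon>0$ there is a set $K$, Doeblin at
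every $\theta$, such that $\Pr(X_t\notin K)\leq\epsilon$ for all runs and times.
\end{theorem}

\begin{proof}
We work under the last assumption, which follows from (B1) and (D1). Take a
sequence of runs of the family, indexed by $i$, and times $s_i\leq t_i$ with
$t_i-s_i\to\infty$. The index of the run is left implicit. It suffices to show
that $\beta(s_i,t_i)\to0$ along a subsequence. By tightness, we may assume that
$\law(\theta_{t_i})$ converges weakly to a probability measure $\nu$.

Fix $\epsilon\in(0,1)$ and the corresponding set $K$. At each $\theta$,
proposition~\ref{prop:local} gives an integer $N_0(\theta)$, and radii
$r_N(\theta)$ for $N\geq N_0(\theta)$. We need a single $N$ that serves for most
parameters. The sets
\[
O_N:=\bigcup_{\theta:\,N_0(\theta)\leq N}B(\theta,r_N(\theta)/2)
\]
are open, and each $\theta$ belongs to $O_N$ for all large $N$. By Fatou's lemma,
$\nu(O_N)>1-\epsilon$ for some $N$, which we now fix. As $\Theta$ is separable,
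$O_N$ is the union of countably many of these balls. Hence finitely many of them,
$B(\theta^{l},r_l/2)$ for $l=1,\dots,L$, have a union $O$ with
$\nu(O)>1-\epsilon$.

Put $v_i:=t_i-2N$, so that $v_i\geq s_i$ for large $i$, and let
\[
Z_i:=\Big\{\max_{j\leq2N}d_\Theta(\theta_{v_i+j},\theta_{v_i})\geq\min_lr_l/2\Big\}\enspace.
\]
By (B2), the maximum in this definition tends to $0$ in probability. So
$\Pr(Z_i)\to0$, and $\law(\theta_{v_i})\to\nu$ weakly. Since $O$ is open, for
large $i$ we have $\Pr(\theta_{v_i}\notin O)\leq\epsilon$ and
$\Pr(Z_i)\leq\epsilon$.

Let $G_l\in\F_{v_i}$ be the event that $l$ is the first index with
$\theta_{v_i}\in B(\theta^l,r_l/2)$. On $G_l\setminus Z_i$ the parameter stays in
$B(\theta^l,r_l)$ from time $v_i$ to time $t_i$. Apply \eqref{eq:local} at
$\theta^l$ with $t=v_i$, multiply by $\ind_{G_l}$, sum over $l$ and take
expectations. As the $G_l$ are disjoint,
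\[
\beta(v_i,t_i)\leq\Pr(\theta_{v_i}\notin O)+2\epsilon
+\frac1N\sum_{j<N}\Pr(X_{v_i+j}\notin K)+\Pr(Z_i)\leq5\epsilon\enspace.
\]
Thus $\beta(s_i,t_i)\leq5\epsilon$ for large $i$, and $\epsilon$ was arbitrary.

For the law of large numbers we may assume $0\leq f\leq1$. Then, for $s\leq t$,
$|\E((f(X_s)-\pi(f))(f(X_t)-\pi(f)))|\leq\beta(s,t)$. The mean square error of the
average is at most $2n^{-2}\sum_{s\leq t<n}\beta(s,t)$, which tends to $0$.
\end{proof}

With proposition~\ref{prop:source}, this recovers Theorem~1 of \cite{chotard26}.
With proposition~\ref{prop:baire} it gives the following simple criterion.

\begin{corollary}\label{cor:feller}
Assume (B3) and (E2), that $\supp\pi$ has non-empty interior, and that
$\theta\mapsto P_\theta(x,\cdot)$ is continuous in total variation for each fixed
$x$. Then every infinite run satisfying (B1) and (B2) is ergodic.
\end{corollary}

\begin{proof}
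By Baire's theorem $\supp\pi$ is not meagre. Apply proposition~\ref{prop:baire}
with $\X_0=\X$, then theorem~\ref{th:erg}.
\end{proof}

We now show that the conditions of theorem~\ref{th:erg} are exact.

\begin{theorem}\label{th:nec}
Assume (B3), and either (E1) or (E2).
\begin{itemize}
\item[(i)] Suppose that (D1) holds. Then (D2) holds if and only if every infinite
run satisfying (B1) and (B2) is ergodic. More precisely, if (D2) fails at
$\theta$, then for every $x$ and every positive sequence $r_t\to0$ there is a
non-ergodic run started at $(x,\theta)$ that satisfies (B1), (B2) and
$d_\Theta(\theta_t,\theta)<r_t$ for all $t$.
\item[(ii)] Conditions (D1) and (D2) both hold if and only if every family of runs
satisfying (B1) and (B2) converges uniformly.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency is theorem~\ref{th:erg} in both cases. For necessity we use several
times that a weakly relatively compact set of laws on a Polish space is tight.

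(i) If (D2) fails at $\theta$, there is $b>0$ with $\omega(\theta,r)>b$ for all
$r$. We build a run that uses the parameter $\theta$ except at times
$0<t_1<t_2<\cdots$, where $\theta_{t_k}:=s_k(X_{t_k})$. Once the first $k-1$ of
these steps are defined, (B3) allows us to choose $t_k$ with
$\|\law(X_{t_k})-\pi\|\leq1/k$. We then choose a Borel map
$s_k:\X\to B(\theta,r_{t_k})$ with $\|\pi P_{s_k}-\pi\|>b$. The law $\mu_k$ of
$X_{t_k+1}$ is within $1/k$ of $\pi P_{s_k}$, so the run is not ergodic. Since
$\theta_t\to\theta$ surely, (B2) holds and the parameters are tight. Under (E1)
the samples are tight as well.

It remains to prove the tightness of the samples under (E2). By dominated
convergence, $\pi P_{s_k}\to\pi$ weakly. Hence $\mu_kP^j\to\pi$ weakly as
$k\to\infty$, for each fixed $j\geq0$. We claim that for every $\epsilon>0$ there
is $n$ such that
\begin{equation}\label{eq:claim}
\limsup_k\|\mu_kP^n-\pi\|\leq\epsilon\enspace.
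\end{equation}
Otherwise, for each $n$ we could choose $k(n)$ such that
$\|\mu_{k(n)}P^n-\pi\|>\epsilon$, while $\mu_{k(n)}P^j$ is within $1/n$ of $\pi$
in the Prokhorov metric for all $j\leq n$. The runs of length $n$ with initial
law $\mu_{k(n)}$ and constant parameter $\theta$ would form a family that
satisfies (B1) and (B2) and does not converge uniformly. This contradicts
theorem~\ref{th:erg} for the parameter space $\{\theta\}$, where (D1) is
inherited and (D2) is trivial.

Put $\mu_0:=\delta_x$, so that each $\law(X_t)$ has the form $\mu_kP^j$. By
\eqref{eq:claim} there is $k_0$ such that the laws with $k\geq k_0$ and $j\geq n$
are within $2\epsilon$ of $\pi$ in total variation. The others form finitely many
weakly convergent sequences: one for each $j<n$ and, by (B3), one for each
$k<k_0$. So some compact set has mass at least $1-3\epsilon$ under all these
laws, and (B1) holds.

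(ii) In view of (i), it suffices to show that (D1) is necessary. Suppose that a
compact set $K$ is not a Doeblin set at $\theta$. For $j\geq2$, the failure of
\eqref{eq:doeblin} with $r=c=1/j$ and $m=j$ gives $x_j\in K$ and a Borel set
$A_j$ with
\[
\pi(A_j)\leq1/j\enspace,\qquad
\Pu^n_{\theta,1/j}\ind_{A_j}(x_j)>1-1/j\quad\text{for }1\leq n\leq j\enspace.
\]
Fix $n\leq j$ and start from $X_0=x_j$. At the times $t=0,\dots,n-1$, choose
$\theta_t$ as a function of $X_t$ by lemma~\ref{lem:meas}(ii), applied to
$\law(X_t)$ and $\Pu^{n-1-t}_{\theta,1/j}\ind_{A_j}$ with a small enough error.
Set $\theta_n:=\theta$. This gives a run $R_{j,n}$ of length $n$, with parameters
in $B(\theta,1/j)$, such that $\Pr(X_n\in A_j)>1-1/j$. Hence
$\|\law(X_n)-\pi\|>1-2/j$.

For any choice of $j(n)\geq n$, the family $(R_{j(n),n})_{n\geq2}$ satisfies
(B2), has tight parameters, and does not converge uniformly. Under (E1) it
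satisfies (B1). Under (E2), restrict $j$ to a subsequence along which $x_j\to x$.
For fixed $t\leq n$, induction on $t$ shows that the law of $X_t$ in $R_{j,n}$
converges weakly to $P^t(x,\cdot)$ as $j\to\infty$. Choose $j(n)\geq n$ so that
the Prokhorov distance between these two laws is at most $1/n$ for all $t\leq n$.
By (B3) the set $\{P^t(x,\cdot):t\in\N\}\cup\{\pi\}$ is weakly compact. The laws
of the samples in the family are therefore relatively compact, and (B1) holds
again.
\end{proof}

In the run built in (i), $(X_t,\theta_t,t)_t$ is a time-homogeneous Markov chain.
It is thus an adaptive algorithm in the sense of \cite{chotard26}.

\section{Applications}\label{sec:appli}

In this section $\X=\R^d$, and $\pi$ has a finite Borel density $g$ with respect
to the Lebesgue measure. The Metropolis acceptance probability is
$\alpha(x,y):=\min(1,g(y)/g(x))$, with $\alpha(x,y):=1$ if $g(x)=0$.

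\subsection{Metropolis Algorithms with a Measurable Target}

Consider the random walk Metropolis kernel with a centred Gaussian increment,
whose positive definite covariance matrix is $\theta$. Consider also the random
scan Metropolis-within-Gibbs kernel with Gaussian increments, where $\theta$
collects $d$ positive scales and $d$ positive selection probabilities.
Corollary~3 of \cite{chotard26} covers the first when $g$ is continuous. The
second is studied by \cite{lrr13} under uniform ergodicity or tail assumptions.

\begin{proposition}
Consider an infinite run whose parameters are tight and satisfy (B2).
\begin{itemize}
\item[(i)] For random walk Metropolis and any density $g$, the run is ergodic if
and only if $|X_t|+g(X_t)$ is bounded in probability.
\item[(ii)] For Metropolis-within-Gibbs, if $g$ and $1/g$ are locally bounded, the
run is ergodic if and only if $|X_t|$ is bounded in probability.
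\end{itemize}
\end{proposition}

\begin{proof}
Convergence in total variation makes every finite Borel function of $X_t$ bounded
in probability, which gives necessity. In both cases the law of the proposed
increment is continuous in $\theta$ in total variation. So $w_{\theta,r}\to0$
uniformly, and (D2) holds.

(i) We have $\pi\ll P_\theta(x,\cdot)$ for all $x$, so $P_\theta$ is
$\pi$-irreducible and aperiodic, and (B3$'$) holds. Let
$K:=\{x:|x|+g(x)\leq R\}$, with $R$ so large that $\pi(K)\geq1/2$. For $x,y\in K$
we have $\alpha(x,y)\geq g(y)/R$, and the proposal density is at least some
$\kappa>0$ for all $\theta'$ near $\theta$. Thus
$P_{\theta'}(x,A^c)\geq\kappa\,\pi(K\setminus A)/R\geq\kappa/(4R)$ whenever
$x\in K$ and $\pi(A)\leq1/4$. So $K$ is a Doeblin set at every $\theta$, and the
last part of theorem~\ref{th:erg} applies.

(ii) Let $Q$ be a cube with sides parallel to the axes. There is $\kappa>0$ such
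that, for $\theta'$ near $\theta$, $x\in Q$ and each $i$, $P_{\theta'}(x,\cdot)$
dominates $\kappa$ times the length measure on the segment of $Q$ through $x$ in
direction $i$. Updating the coordinates in turn gives
$\Pl^d_{\theta,r}\ind_{A^c}\geq\kappa^d|Q\setminus A|$ on $Q$ for small $r$. Since
$|Q\cap A|\leq\pi(A)/\inf_Qg$, this proves (D1). It also shows that
$\pi\ll P^d_\theta(x,\cdot)$ for all $x$, whence (B3$'$).
\end{proof}

\subsection{Hamiltonian Monte Carlo}

Let $g$ be positive and real-analytic, and let $\Theta$ be an open set of pairs
formed by a step size and a mass matrix. The kernel draws a Gaussian momentum
$v$, proposes the position $q_\theta(x,v)$ reached after a fixed number of
leapfrog steps, and applies the Metropolis correction. Put
$J_\theta(x,v):=\det\partial_vq_\theta(x,v)$. The proposal density can be
unbounded near the critical values of $q_\theta(x,\cdot)$, in which case (C1) is
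not available.

\begin{proposition}
Assume (B3), and that for each $\theta$ the function $J_\theta$ is not
identically zero. Then every infinite run satisfying (B1) and (B2) is ergodic.
\end{proposition}

\begin{proof}
The measure $P_\theta(x,\cdot)$ is the image of $\rho_\theta(x,v)\,dv$ under
$q_\theta(x,\cdot)$, plus the remaining mass at $x$. Here $\rho_\theta$ is the
Gaussian density times the acceptance probability. The maps $\rho$, $q$ and
$\partial_vq$ are jointly continuous, and (E2) follows by dominated convergence.

Fix $\theta$ and let $\X_0:=\{x:J_\theta(x,\cdot)\not\equiv0\}$. This set is open,
and its complement is Lebesgue-null because $J_\theta$ is analytic. For
$x\in\X_0$, $J_\theta(x,v)\neq0$ for almost every $v$. The proposal is then
absolutely continuous, so $P_\theta(x,\X_0)=1$.

Fix $x\in\X_0$ and let $\theta'\to\theta$. Then
$\rho_{\theta'}(x,\cdot)\to\rho_\theta(x,\cdot)$ in $L^1$. Up to an arbitrarily
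small error in $L^1$, $\rho_\theta(x,\cdot)$ is a finite sum of non-negative
continuous functions, each compactly supported in a ball on which
$q_{\theta'}(x,\cdot)$ is a diffeomorphism for all $\theta'$ near $\theta$. For
each such function, the change of variables formula shows that the densities of
the image measures converge pointwise. By Scheff\'e's lemma they converge in
$L^1$. Hence $w_{\theta,r}(x)\to0$, and proposition~\ref{prop:baire} and
theorem~\ref{th:erg} apply.
\end{proof}

\subsection{Metropolis Algorithm with an Adaptive Step Length}

Let $\Theta=(0,\infty)$, and let $P_\theta$ be the Metropolis kernel that
proposes $x+\theta u$, where $u$ follows the uniform law $\sigma$ on the unit
sphere. Write $a(x,\theta):=\int\alpha(x,x+\theta u)\,\sigma(du)$. Proposals with
different radii are mutually singular, so
\[
\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|\geq a(x,\theta)
\qquad\text{for all }\theta'\neq\theta\enspace.
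\]
For continuous positive $g$, (A2) therefore fails for every run that satisfies
(B1) and changes the radius at each step. So does the version of (A2) on compact
sets used by \cite{chotard26}.

\begin{proposition}\label{prop:sphere}
Let $d\geq2$, and let $g$ be continuous and positive. Then (B3$'$), (D1) and (D2)
hold, so every infinite run satisfying (B1) and (B2) is ergodic.
\end{proposition}

The proof rests on a refinement of the spherical maximal theorem of
\cite{stein76} and \cite{bourgain86}. Let
\[
S_\rho f(x):=\int f(x+\rho u)\,\sigma(du)\enspace,\quad
Mf:=\sup_{1\leq\rho\leq2}|S_\rho f|\enspace,\quad f^h:=f(\cdot-h)\enspace.
\]
Suppose that $(1/p,1/q)$ is interior to the convex hull of the four points
\[
(0,0),\quad\Big(\frac{d-1}d,\frac{d-1}d\Big),\quad\Big(\frac{d-1}d,\frac1d\Big),
\quad\Big(\frac{d^2-d}{d^2+1},\frac{d-1}{d^2+1}\Big)\enspace.
\]
Then there are $C,\gamma>0$ such that, for $|h|<1$,
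\begin{equation}\label{eq:max}
\|Mf\|_q\leq C\|f\|_p\enspace,\qquad
\|M(f-f^h)\|_q\leq C|h|^\gamma\|f\|_p\enspace.
\end{equation}
The first bound is due to \cite{schlag97} and \cite{ss97}, and the second to
\citet[Theorem~3.2 of the arXiv version]{lacey19}. They extend from smooth
functions to bounded Borel functions in $L^p$: the first through lower
semicontinuous majorants and monotone convergence, and the second then by
density. We only use $p\geq3$ and $q=3p/2$, which is admissible for all $d\geq2$.
From now on $\gamma$ is the exponent for $p=3$, and $C$ may change from line to
line.

\begin{lemma}\label{lem:sup}
There are $m$ and $C$, depending only on $d\geq2$, such that
$M^m\ind_A(x)\leq C|A|^{1/3}$ for every bounded Borel set $A$ and every $x$.
\end{lemma}

\begin{proof}
By outer regularity we may assume that $A$ is open. Choose $m\geq1$ such that
$p:=3(3/2)^m$ satisfies $\gamma p>d$. Put $f:=\ind_A$ and $F:=M^mf$, which is
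lower semicontinuous. As $M$ is sublinear and commutes with translations,
$|F-F^h|\leq M^m(f-f^h)$. Repeated use of \eqref{eq:max} gives
\[
\|F\|_p\leq C|A|^{1/3}\enspace,\qquad
\|F-F^h\|_p\leq C|h|^\gamma|A|^{1/3}\enspace.
\]
For $j\geq2$, let $F_j(x)$ be the average of $F$ over the ball of radius $2^{-j}$
around $x$. By H\"older's inequality, $\|F_2\|_\infty\leq C|A|^{1/3}$ and
\[
\|F_{j+1}-F_j\|_\infty\leq C2^{jd/p}\sup_{|h|\leq2^{1-j}}\|F-F^h\|_p
\leq C2^{-j(\gamma-d/p)}|A|^{1/3}\enspace.
\]
These bounds are summable and $F_j\to F$ almost everywhere, so
$F\leq C|A|^{1/3}$ almost everywhere. The set where this inequality fails is open
and null, hence empty.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:sphere}]
For $k\geq2$, the sum of $k$ independent increments has a density that is
positive almost everywhere on the ball of radius $k\theta$. As $\alpha>0$, it
follows that $P^k_\theta(x,A)>0$ for all large $k$ whenever $\pi(A)>0$. So
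$P_\theta$ is $\pi$-irreducible and aperiodic, and (B3$'$) holds. To check the
other conditions at $\theta$, rescale the space so that $\theta=3/2$, and take
$r\leq1/2$. Let $K$ be compact, $m$ as in lemma~\ref{lem:sup}, and $K'$ the
closed $2m$-neighbourhood of $K$.

On $K'\times K'$, $\alpha$ is at least some $\kappa>0$. Hence, for $f\geq0$,
$\Pl f\geq\kappa\inf_{1\leq\rho\leq2}S_\rho f$ at all points within distance
$2(m-1)$ of $K$. Iterating $m$ times, we get on $K$
\[
\Pl^m\ind_{A^c}\geq\kappa^m\big(1-M^m\ind_{A\cap K'}\big)
\geq\kappa^m\Big(1-C\big(\pi(A)/\min_{K'}g\big)^{1/3}\Big)\enspace.
\]
This is at least $\kappa^m/2$ when $\pi(A)$ is small, which proves (D1).

For (D2), note that $\pi(K^c)$ can be made arbitrarily small and that $g$ is
bounded on $K$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\int_K\sup_{|\rho-\theta|<r}|P_\rho f(x)-P_\theta f(x)|\,dx\to0\quad\text{as }r\to0\enspace,
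\end{equation}
uniformly over Borel $f:\X\to[0,1]$. We have
\[
P_\rho f(x)=\int\alpha(x,x+\rho u)f(x+\rho u)\,\sigma(du)+(1-a(x,\rho))f(x)\enspace.
\]
The last term is continuous in $\rho$, uniformly in $x\in K$ and in $f$. By the
Stone--Weierstrass theorem, $\alpha$ is within any given $\epsilon$, on
$K\times K'$, of a finite sum $\sum_i\phi_i(x)\psi_i(y)$ with continuous $\phi_i$
and $\psi_i$. On $K$ the first term is then within $\epsilon$ of
$\sum_i\phi_i\,S_\rho(\psi_if\ind_{K'})$. So it suffices to prove \eqref{eq:goal}
with $S$ in place of $P$, uniformly over Borel $f$ with $|f|\leq\ind_{K'}$.

Let $f_\delta$ be the convolution of such an $f$ with a standard mollifier of
radius $\delta<1$. It is $(C/\delta)$-Lipschitz. By Minkowski's inequality and
\eqref{eq:max}, $\|M(f-f_\delta)\|_{9/2}\leq C\delta^\gamma$. Hence
\[
\int_K\sup_{|\rho-\theta|<r}|S_\rho f-S_\theta f|\,dx
\leq C(\delta^\gamma+r/\delta)\enspace,
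\]
and the choice $\delta=\sqrt r$ completes the proof.
\end{proof}

\subsection{Gibbs Sampler with Adaptive Directions}

Let $\pi$ be the standard Gaussian law on $\R^2$, let $\Theta=\R$, and put
$e_\theta:=(\cos\theta,\sin\theta)$. The kernel $P_\theta$ chooses at random one
of the two coordinates of $x$ in the orthonormal basis
$(e_\theta,e_\theta^\perp)$, and replaces it by an independent standard Gaussian
variable. The sample is exact once both coordinates have been replaced, so
\[
\|P^t_\theta(x,\cdot)-\pi\|\leq2^{1-t}\qquad\text{for all }x\text{ and }\theta\enspace.
\]
Thus (A1) and (B3) hold, and so does (E2). As for the spherical proposal, the
kernel is carried by a null set that moves smoothly with $\theta$. The conclusion
is nevertheless the opposite one.

\begin{proposition}
For every starting point and every positive sequence $r_t\to0$, there is a run
satisfying (B1) and (B2) such that $|\theta_t|<r_t$ and
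$\|\law(X_t)-\pi\|\geq1/2$ for all $t$.
\end{proposition}

\begin{proof}
We use the existence of a Nikodym set in the following form
(\citealp{falconer86}; see also \citealp[Chapter~11]{mattila15}): there is a
Borel null set $N\subset\R^2$ such that every point $x$ lies on a line $\ell$
with $\ell\setminus\{x\}\subset N$.

For a Borel set $N'$, call $(x,\theta)$ good if $x+ue_\theta\in N'$ for almost
every $u\in\R$. The good pairs form a Borel set. Hence the set $G(N',r)$ of those
$x$ for which some $(x,\theta)$ with $|\theta|<r$ is good is analytic. Fix $r>0$.
After a rotation of $N$, the set $G(N,1)$ has positive Lebesgue measure. For small
$\delta$, the image $N_1$ of $N$ under $(x_1,x_2)\mapsto(x_1,\delta x_2)$ then
satisfies $|G(N_1,r)|>0$. The set $N_2:=N_1+\mathbb{Q}^2$ is still null, and
$G(N_2,r)\supset G(N_1,r)+\mathbb{Q}^2$ has full Lebesgue measure.

Let $\mu$ be any probability measure on $\R^2$. By Fubini's theorem there is $z$
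such that $G(N_2+z,r)=G(N_2,r)+z$ has full $\mu$-measure. The
Jankov--von Neumann selection theorem \citep[Proposition~7.49]{bs78}, followed by
a modification on a $\mu$-null set, gives a Borel map $s$ with $|s|<r$ such that
$(x,s(x))$ is good for $N_2+z$ for $\mu$-almost every $x$. Then
$\mu P_s(N_2+z)\geq1/2$, whereas $\pi(N_2+z)=0$.

At each time $t$, apply this with $\mu=\law(X_t)$ and $r=r_t$, and set
$\theta_t:=s(X_t)$. This gives the lower bound, which is trivial at $t=0$.
Condition (B2) and the tightness of the parameters are clear. The samples are
tight because $\E(|X_{t+1}|^2\mid\F_t)=|X_t|^2/2+1$.
\end{proof}

Taking $\mu=\pi$ shows that $\omega(0,r)\geq1/2$ for all $r$. The mixtures
$\frac12P_\theta(x,\cdot)+\frac12\pi$ satisfy (B3), (E2), and (D1) with $m=1$, and
the same construction keeps their error at least $1/4$. So (D2) does not follow
from the other conditions.

\appendix
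\section*{Appendix}

A function $f$ is upper semianalytic if $\{f>a\}$ is an analytic set for every
real $a$. Such functions are universally measurable, so the integrals above are
well defined.

\begin{lemma}\label{lem:meas}
Let $f\in\Us$, $\theta\in\Theta$ and $r>0$.
\begin{itemize}
\item[(i)] The functions $P_\theta f$, $\Pu_{\theta,r}f$ and $w_{\theta,r}$ belong
to $\Us$.
\item[(ii)] For every probability measure $\mu$ and $\epsilon>0$, there is a Borel
map $s:\X\to B(\theta,r)$ with $(\mu P_s)(f)\geq\mu(\Pu_{\theta,r}f)-\epsilon$.
\item[(iii)] In every run, $\E(f(X_{t+1})\mid\F_t)=P_{\theta_t}f(X_t)$ almost
surely.
\end{itemize}
\end{lemma}

\begin{proof}
We use three facts on bounded upper semianalytic functions, which are
Propositions~7.48, 7.47 and 7.50 of \cite{bs78} after a change of sign. The class
is stable under integration against a Borel kernel. It is stable under taking the
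supremum over one variable ranging in a Borel set. This supremum is attained
within $\epsilon$ by a universally measurable function of the other variable.

The first two facts give (i). For $w_{\theta,r}$, note that
$\|P_{\theta'}(x,\cdot)-P_\theta(x,\cdot)\|$ is Borel in $(x,\theta')$, being a
supremum over a countable generating algebra. The third fact gives (ii), since a
universally measurable map into $B(\theta,r)$ agrees $\mu$-almost everywhere with
a Borel one. For (iii), choose Borel functions $0\leq f_1\leq f\leq f_2\leq1$ that
agree almost everywhere for $\law(X_{t+1})$. The identity holds for $f_1$ and
$f_2$, whose conditional expectations coincide, and $P_{\theta_t}f(X_t)$ lies
between them.
\end{proof}

\end{document}
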